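# Non-locality of the inverse Ising problem on lattices: counterexamples, optimal error and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the couplings of a lattice Ising model can be inferred locally from its one- and two-point correlations. In every dimension $d\ge2$ we construct two bounded nearest-neighbour models that differ only in the sign of one coupling, yet have Gibbs states with identical magnetizations and identical pair correlations at all distances. Their connected correlations decay exponentially, and so does the response of the couplings to the data. When the bound on the parameters is large enough, the best worst-case mean-square error attainable from windows of radius $L$ is of order exactly $1/L$. For bounded finite-range models in two dimensions, no polynomial-time algorithm recovers the signs of the couplings from the correlations unless $\mathrm{NP}\subset\mathrm{P/poly}$, even if the response is localized. The models are specially built, with fields and strong couplings of both signs.

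## I. INTRODUCTION

The inverse Ising problem asks for the fields and couplings that reproduce given magnetizations and pair correlations. For a finite system observed in full, the solution is unique. In applications only part of the system is observed, and even that part is usually too large for an exact fit. Many practical methods therefore infer each coupling from the correlations of small groups of spins. The adaptive cluster expansion of Cocco and Monasson [1, 2] is a systematic method of this kind.

Cocco and Monasson argued that such methods can succeed even when correlations extend over the whole system. What matters, in their view, is the inverse susceptibility, which gives the response of the inferred parameters to a change in the data. They call the problem *well-conditioned* when this response is localized. Their discussion suggests three general statements.

- **A:** Ising models on finite-dimensional lattices are well-conditioned.
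- **B:** In a well-conditioned model, each coupling is determined to good accuracy by the correlations in a bounded neighbourhood.
- **C:** A well-conditioned inverse problem can be solved efficiently.

Statement B is the one that gives a meaning to couplings inferred from a sub-system. We show that A and B are false for nearest-neighbour models in every dimension $d\ge2$. Statement C is false for finite-range models in two dimensions, under a standard complexity assumption. Locality survives on average, and we determine its optimal rate.

The counterexamples use an ordered phase whose order parameter is a product of eight spins. Low-order correlations cannot distinguish its two states. At one place the order parameter induces a correlation between two neighbouring spins, and we cancel this correlation with a direct coupling. Reversing the state and the coupling together then leaves the data unchanged. The main difficulty is that all the other pairs must also be blind to the reversal, including pairs of the auxiliary spins that carry the interactions. These conditions must hold exactly and at positive temperature.

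The article is organized as follows. Section II gives the definitions, the results and their relation to earlier work. Section III describes the building blocks. The nearest-neighbour models are studied in Section IV and computational hardness in Section V. Section VI lists open questions. Four technical arguments are placed in appendices.

## II. THE INVERSE ISING PROBLEM ON A LATTICE: FORMULATION AND RESULTS

### A. Models, data and conditioning

Spins $\sigma_i=\pm1$ sit on a set $V\subset\mathbb Z^d$, with Boltzmann weight

$$\exp\Big(\sum_i h_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big).$$

Distances are taken in the sup norm, and $\Lambda_L=[-L,L]^d\cap\mathbb Z^d$. The class $\mathcal M(r,W)$ consists of the models with $|h_i|,|J_{ij}|\le W$ and $J_{ij}=0$ for $|i-j|>r$. The *data* are $p_i=\langle\sigma_i\rangle$ and $p_{ij}=\langle\sigma_i\sigma_j\rangle$, for all pairs at any distance. The letters $c,C$ denote positive constants that do not depend on the size of the system.

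For finite $V$ the data determine the parameters smoothly. Derivatives with respect to $p_{ij}$ are taken with all other data fixed, and with the couplings of all pairs free to vary. They are entries of the inverse susceptibility matrix of Ref. [1].

Let $0<a\le1$ and $d_{ij}(k)=\min(|k-i|,|k-j|)$. A family of finite models is *well-conditioned with exponent $a$* if

$$\Big|\frac{\partial h_k}{\partial p_{ij}}\Big|\le Ce^{-c\,d_{ij}(k)^a},\qquad \Big|\frac{\partial J_{kl}}{\partial p_{ij}}\Big|\le Ce^{-c\,d_{ij}(k)^a-c\,d_{ij}(l)^a}.\tag{1}$$

It is *clustering with exponent $a$* if, writing $\sigma_A=\prod_{i\in A}\sigma_i$,

$$|\mathrm{Cov}(\sigma_A,\sigma_B)|\le Ce^{-c\,\mathrm{dist}(A,B)^a}\qquad\text{whenever }|A|+|B|\le4.\tag{2}$$

Within $\mathcal M(r,W)$, (2) implies (1); see Appendix A.

### B. Results

**Theorem 1 (the correlations do not determine the couplings).** *Let $d\ge2$. There are $W,J_0>0$ and a bond $e$ of $\mathbb Z^d$ with the following property. For every large $L$ there are two nearest-neighbour models in $\mathcal M(1,W)$, on the same box containing $\Lambda_L$, such that:*

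1. *their data coincide on $\Lambda_L$;*
2. *their parameters coincide on $\Lambda_L$, except that $J_e\le-J_0$ in the first model and $J_e$ has the opposite value in the second;*
3. *both families are clustering and well-conditioned with exponent $1$.*

*Along a subsequence $L\to\infty$ they converge to two exponentially clustering Gibbs states on $\mathbb Z^d$ with identical data. The two limiting Hamiltonians differ only in the sign of $J_e$, and are periodic outside a bounded region.*

The cluster entropies of Ref. [1] are functions of the data. They therefore coincide in the two infinite systems for every finite cluster. No threshold, selection rule or resummation can give the correct value of $J_e$ in both.

**Theorem 2 (lattice models can be ill-conditioned).** *Let $d\ge2$. There are $W,c>0$ such that, for every $L$, some finite nearest-neighbour model in $\mathcal M(1,W)$ has a bond $e$ and a pair $i,j$ at distance at least $L$ from $e$ with $|\partial J_e/\partial p_{ij}|\ge c$.*

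A *window rule of radius $L$* estimates each coupling of range at most $r$ by an arbitrary function of the exact data within distance $L$ of the pair. The function may depend on the pair and on the box $V$. Define

$$\mathcal E(L)=\inf_{\text{rules}}\ \sup\ \frac1{|V|}\sum_{i<j,\ |i-j|\le r}(\hat J_{ij}-J_{ij})^2,$$

where the supremum runs over all boxes $V$ and all models of $\mathcal M(r,W)$ on $V$.

**Theorem 3 (optimal error of local inference).** *Let $d\ge2$ and $r\ge1$, and let $W$ be large enough. Then $c/L\le\mathcal E(L)\le C/L$. The lower bound already holds for nearest-neighbour models.*

**Theorem 4 (hardness).** *There are $r,W,J_0>0$ and a family $\mathcal F\subset\mathcal M(r,W)$ of models on squares of $\mathbb Z^2$, clustering and well-conditioned with exponent $1/4$. Each model has marked bonds with $|J_e|\ge J_0$, and the following holds.*

*Suppose that an algorithm receives the positions of the marked bonds in a model of $\mathcal F$ with $N$ spins. It also receives, to within $\exp(-N^{1/9})$, the data, all unmarked parameters and the moduli of the marked couplings. If it finds the signs of the marked couplings in time polynomial in $N$, then $\mathrm{NP}\subset\mathrm{P/poly}$.*

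For large $N$ this input does determine the signs (Appendix B), so the obstruction in Theorem 4 is purely computational.

### C. Earlier work

Uniqueness of the interaction, given the correlations, is classical for finite systems [3, 4]. In infinite volume it holds for translation-invariant interactions and states [5, 6]. Theorem 1 shows that uniqueness fails once a bounded defect is allowed in a periodic model, even for clustering states. The upper bound in Theorem 3 is a quantitative form of the relative-entropy argument behind these uniqueness results. The lower bound is the new part. Exact locality is known for factorized models such as trees [1, 7].

Montanari [8] and Bresler, Gamarnik and Shah [9] proved that accurate parameter estimation from sufficient statistics is hard on general graphs of bounded degree. They reduce from the approximation of partition functions. Theorem 4 concerns a two-dimensional lattice, constant accuracy and well-conditioned instances, and it uses a different reduction. By contrast, the models of Theorem 4 can be learned efficiently from full spin configurations [10, 11], or from moments of an order proportional to the total coupling strength at a site [12].

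The constructions borrow several ideas:

- splitting a bit into shares to hide it from a few probes, from private circuits [13];
- order without a one- or two-spin order parameter, from Wegner's gauge models [14];
- the use of colour permutations to hide a colouring, from zero-knowledge proofs [15];
- the simulation of arbitrary interactions by planar Ising models with fields [16], of which Lemma 1 is an exact version at positive temperature.

## III. BUILDING BLOCKS

### A. Subdivision of a bond

Since $e^{J\sigma\sigma'}\propto1+\sigma\sigma'\tanh J$, a bond can be replaced by a path of zero-field spins. It suffices that the hyperbolic tangents of the new couplings have product $\tanh J$. The law of the old spins is unchanged.

Given the old spins, different paths are independent. The mean of a new spin is an odd function of the two endpoints, hence linear in them. The mean of a product of two new spins on the same path is an affine function of the product of the endpoints. Thus:

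**(S)** Given the old spins, the mean of one spin is a linear combination of old spins. The mean of a product of two spins is a linear combination of $1$ and of products of two old spins. Only the endpoints of the paths concerned enter.

### B. Realization of an arbitrary weight

**Lemma 1.** *Let $\phi>0$ be a function of $m$ spins, called terminals. There is a finite network of fields and pair couplings, on the terminals and some auxiliary spins, whose weight summed over the auxiliary spins is proportional to $\phi$. Each terminal has one bond and each auxiliary spin at most four. The network can be drawn without crossings in a disc, with the terminals on the boundary in any given order.*

*Proof.* Consider circuits made of wires, binary fan-outs and gates that output the product of two spins. Two wires can be exchanged in the plane with three gates [17]:

$$(\sigma,\sigma')\to(\sigma,\ \sigma\sigma',\ \sigma')\to(\sigma\cdot\sigma\sigma',\ \sigma\sigma'\cdot\sigma').$$

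So there is a planar circuit that computes all nonempty products $\sigma_A$ of the terminals.

Replace each wire by a bond of strength $M$, and each fan-out by a spin. Replace each gate by three port spins $\sigma,\sigma',\sigma''$ and a central spin $v$, with log-weight

$$-M(\sigma+\sigma'+\sigma''-1+2v)^2 .$$

This vanishes for one value of $v$ if $\sigma''=\sigma\sigma'$, and for no value otherwise. Its graph is a triangle with a centre, so each port has four bonds in all. For every configuration of the terminals, exactly one auxiliary configuration maximizes the total weight, and the maximum is always the same.

Now put a field $x_A$ on an auxiliary spin that carries $\sigma_A$. Let $T_M(x)$ be the vector of nonconstant Fourier coefficients of the logarithm of the summed weight. Then $T_M(x)\to x$ uniformly on compact sets as $M\to\infty$.

Let $x^0$ be the corresponding vector for $\log\phi$. For large $M$, the continuous map $x\mapsto x-T_M(x)+x^0$ sends the closed unit ball around $x^0$ into itself. Brouwer's theorem gives an $x$ with $T_M(x)=x^0$. ∎

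### C. A silent gate

An auxiliary spin that transmits a product $\sigma\sigma'$ to a spin $y$ normally reveals that product in its own mean. The next lemma removes this effect.

**Lemma 2.** *For some $\lambda\neq0$, the weight $e^{\lambda\sigma\sigma'y}$ is realized by a triangle on $\sigma,\sigma',y$ with one central auxiliary spin $u$, in such a way that the Fourier expansion of $\mathbb E[u\mid\sigma,\sigma',y]$ does not contain the monomial $\sigma\sigma'$.*

*Proof.* Give $u$ the local field $1+\sigma+\sigma'+wy$. Summing over $u$ produces the log-weight $\log\cosh(1+\sigma+\sigma'+wy)$. Let $\lambda(w)$ be its coefficient of $\sigma\sigma'y$. Then

$$\lambda'(w)=\frac18\sum_{\sigma,\sigma',y}\sigma\sigma'\tanh(1+\sigma+\sigma'+wy),$$

which is exactly the coefficient of $\sigma\sigma'$ in the conditional mean of $u$.

We have $\lambda(0)=0$ and $\lambda'(0)=(\tanh3-3\tanh1)/4<0$. As $w\to\infty$ the log-weight equals $w-\log2+y(1+\sigma+\sigma')+o(1)$, so $\lambda(w)\to0$. Hence $\lambda$ has a negative minimum, where $\lambda'=0$. Take this value of $w$, and cancel the one- and two-spin terms with fields and with the bonds of the triangle. ∎

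### D. The read-out

A *hidden bit* is a product $s=a^1\cdots a^8$ of eight spins, called its *shares*. The bit $s$ is not itself a spin of the model. A *read-out* of $s$ consists of six more spins $b_1,\dots,b_4,y,y'$, with weight

$$\prod_{j=1}^4\Big(1+\tfrac12\,b_ja^{2j-1}a^{2j}\Big)\ e^{\lambda b_1b_2y}\ e^{\lambda b_3b_4y'}\ e^{\theta yy'}.\tag{3}$$

The first four factors are realized by Lemma 1. The next two are realized by Lemma 2, with central spins $u$ and $u'$. The last factor is the *marked bond*.

The read-out has the shape of a tree of planar pieces. It can be drawn in a disc without crossings, with the shares on the boundary. Each share has one bond in it, and every other spin has at most four.

Introduce the *noise variables* $\xi_j=b_ja^{2j-1}a^{2j}$ for $j\le4$, $\xi_5=b_1b_2y$ and $\xi_6=b_3b_4y'$. Then $yy'=s\,\xi_1\cdots\xi_6$. Hence, given the shares, the law of $\xi$ depends only on $\theta s$.

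Put $\tau=\frac1{16}\tanh^2\lambda$ and $\vartheta=\tanh\theta$. Summing (3) over $\xi$ gives a weight proportional to $1+\tau\vartheta s$, and

$$\mathbb E[yy'\mid s]=\frac{\vartheta+\tau s}{1+\tau\vartheta s}.\tag{4}$$

Let $\bar s$ be the mean of $s$ when this read-out is absent. By (4),

$$\langle yy'\rangle=0\iff\vartheta=-\tau\bar s.\tag{5}$$

## IV. NEAREST-NEIGHBOUR MODELS WITH HIDDEN ORDER

### A. Construction

**The hidden graph.** Start from the nearest-neighbour graph on $\Lambda_n$. Choose some of its bonds $\{x,x+e_1\}$ with $x_1=0$, and insert a midpoint in each. Let $R$ be the set of midpoints. Every site and midpoint $x$ carries eight shares $a_x^k$, with product $s_x$.

**The factors.** Each edge $xx'$ of the hidden graph carries eight link spins $\zeta^k$ and nine factors,

$$1+t\,\zeta^ka_x^ka_{x'}^k\quad(k=1,\dots,8),\qquad 1+t\,\zeta^1\cdots\zeta^8,$$

where $t^9=\tanh K$. Summing over the links gives a weight proportional to $e^{Ks_xs_{x'}}$.

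Each bond leaving $\Lambda_n$ from a site $x$ contributes a factor $e^{\omega Ks_x}$, where $\omega\in\{+1,-1\}$ is the boundary condition. Each $z\in R$ carries a read-out with parameter $\theta_z$. The hidden bits therefore have the law

$$\nu(s)\propto\exp\Big(K\sum_{xx'}s_xs_{x'}+\omega K\sum_{\text{boundary bonds}}s_x\Big)\prod_{z\in R}(1+\tau\vartheta_zs_z).\tag{6}$$

We call the shares, the links and the spins $b_j,y,y'$ *primary*. The *scope* of a factor is the set of primary spins on which it depends.

**The lattice model.** We pass to $\mathbb Z^d$ in three steps. None changes the law of the spins already present.

1. Realize the edge and boundary factors by Lemma 1, and the read-outs as in Section III D. All degrees are now at most $2d$.

2. If $d=2$, draw the edge and boundary networks in disjoint discs. Draw each read-out in a disc that no other bond enters. The bonds that join networks to their terminals may cross. Subdivide them so that each crossing has four new endpoints of its own. Replace the product of the two crossing bond weights by a network from Lemma 1. The graph is now planar. For $d\ge3$ this step is not needed.

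3. Give each hidden site a cell of a sufficiently fine lattice. Draw the bonds as disjoint lattice paths and subdivide them accordingly. Each marked bond is drawn as a single lattice bond and is not subdivided. This is possible in the plane because two adjacent lattice sites have three further bonds each. Unused sites carry free spins.

Only finitely many types of cell occur, and we use a fixed drawing for each type. The result is a nearest-neighbour model whose unmarked parameters are bounded independently of $n$ and $R$.

Given the hidden bits, the shares of different bits are independent, and all other spins are generated from them by independent local rules. Consequently:

**(L)** Two sets of lattice spins at distance larger than a constant are independent given $s$. The conditional mean of a product of boundedly many lattice spins depends on boundedly many nearby hidden bits.

### B. Symmetries, and what the data can see

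For $k=1,\dots,8$, let $\Phi_k$ reverse the following primary spins:

- all the shares $a_x^k$;
- in every read-out, the spin $b_j$ with $k\in\{2j-1,2j\}$;
- in every read-out, $y$ if $k\le4$ and $y'$ if $k\ge5$.

The map $\Phi_k$ reverses every hidden bit. It preserves all factors except the boundary factors and the marked bonds. So it sends the primary law with parameters $(\omega,\theta)$ to the law with $(-\omega,-\theta)$. Call a monomial in the primary spins *visible* if it is odd under all eight maps $\Phi_k$.

**Lemma 3.** *Let $i,j$ be lattice sites outside a boundary layer of fixed width. The conditional means $g_i=\mathbb E[\sigma_i\mid\text{primary}]$ and $g_{ij}=\mathbb E[\sigma_i\sigma_j\mid\text{primary}]$ do not depend on $\omega$ or $\theta$. The function $g_i$ contains no visible monomial. Every visible monomial in $g_{ij}$ has the form $y_zy'_{z'}$, with one of $i,j$ at bounded distance from $z$ and the other at bounded distance from $z'$.*

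*Proof.* The marked bonds join primary spins, and $\omega$ enters only the boundary networks. This gives the first claim. By (S), it suffices to prove the other claims before step 3.

An auxiliary spin belongs to one factor, or to two if it was introduced at a crossing. After summing over the crossing networks, the auxiliary spins of different factors are independent given the primary spins. So the conditional mean of a product depends only on the primary spins in that product and on the scopes of the factors involved.

Say that $\Phi_k$ *touches* a primary spin if it reverses it, and an auxiliary spin if it reverses a spin in the scope of one of its factors. The number of maps that touch a spin is:

- at most one, for shares, links and auxiliary spins of edge factors;
- at most two, for spins introduced at crossings;
- two, for $b_j$ and the auxiliary spins of the first four factors of (3);
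- four, for $u,y$ (namely $k\le4$) and for $u',y'$ (namely $k\ge5$).

A visible monomial requires all eight maps. It can therefore arise only from a pair in $\{u_z,y_z\}\times\{u'_{z'},y'_{z'}\}$. For such a pair, $g_{ij}$ is a function of $(b_1,b_2,y)$ at $z$ times a function of $(b_3,b_4,y')$ at $z'$.

The only monomials in $b_1,b_2,y$ that are odd under $\Phi_1,\dots,\Phi_4$ are $y$ and $b_1b_2$. Lemma 2 excludes the second. The same argument applies to the other half. ∎

There is also a local symmetry $\Psi_z$. At the single midpoint $z$, reverse $a^1,a^5,b_1,b_3,y,y'$, together with the links $\zeta^1,\zeta^5$ of its two edges. This preserves every factor and every product $Y_{z'}=y_{z'}y'_{z'}$. It reverses $y_zy'_{z'}$ for $z'\ne z$, so these monomials have mean zero.

A monomial that is not visible is invariant under some $\Phi_k$. It has the same mean under $(+,\theta)$ and $(-,-\theta)$. We conclude:

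**(D)** If $\langle Y_z\rangle=0$ for all $z\in R$ in the model $(+,\theta)$, then the models $(+,\theta)$ and $(-,-\theta)$ have the same data outside the boundary layer.

### C. Tuning the marked bonds

**Lemma 4.** *Let $K$ be large, depending only on $d$, and let $\omega=+1$. For every $n$ and $R$ there is a choice of $\theta$ with $\langle Y_z\rangle=0$ and $-\tau\le\vartheta_z\le-\tau/2$ for all $z\in R$.*

*Proof.* The map $\vartheta\mapsto(-\tau\bar s_z(\vartheta))_{z\in R}$ is continuous on $[-\tau,\tau]^R$. By Brouwer's theorem it has a fixed point, and there $\langle Y_z\rangle=0$ by (5). It remains to show that $\bar s_z\ge1/2$ throughout the cube.

We use the Peierls argument. Sum (6) over the midpoints. A subdivided bond gets weight $2$ if its endpoints differ. If both endpoints equal $s$, it gets weight

$$2\cosh(2K)\,(1+\tau\vartheta_zs\tanh2K).$$

If $s_x=-1$, then $x$ is enclosed by a contour $\Gamma$ of disagreeing bonds, the outer boundary of its minus cluster. Reverse all the bits inside $\Gamma$. Each bond of $\Gamma$ gains a factor at least $e^{2K}/4$. Each subdivided bond in the interior loses a factor at most $2$.

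There are at most $|\Gamma|/2$ interior subdivided bonds. Indeed they lie on different lines parallel to $e_1$, and each such line meets $\Gamma$ at least twice. So the probability of $\Gamma$ is at most $(8e^{-2K})^{|\Gamma|}$.

At most $C^m$ contours of size $m$ enclose $x$ [18]. Hence $\langle s_x\rangle\to1$ as $K\to\infty$, uniformly in $x,n,R,\vartheta$. Finally, if $z$ is the midpoint of $xx'$, then $\bar s_z=\frac12\tanh(2K)\langle s_x+s_{x'}\rangle$, evaluated at $\vartheta_z=0$. ∎

### D. Proof of Theorem 1

Take a single midpoint next to the origin, and let $e$ be its marked bond. Take $n$ so large that $\Lambda_L$ avoids the boundary layer. Lemma 4 and (D) give statements 1 and 2, with $J_0=\tau/2$.

For statement 3 we use two elementary facts. The first is due to Newman [19]. Let $x_i\in\{0,1\}$ be positively associated, and let $|f|,|g|\le1$ depend on the variables in $S$ and $S'$. Then

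$$|\mathrm{Cov}(f,g)|\le4\sum_{i\in S,\,j\in S'}\mathrm{Cov}(x_i,x_j),\tag{7}$$

because $2\sum_{S}x_i\pm f$ and $2\sum_{S'}x_j\pm g$ are increasing.

The second concerns local changes of measure.

**(T)** Suppose that bounded functions of boundedly many variables at distance $D$ have covariance $O(\epsilon(D))$, with $\epsilon$ decreasing. Multiply the measure by boundedly many weights, each of bounded diameter and bounded above and below. Then the covariances are $O(\epsilon(cD))$.

To prove (T), order the weights by their distance from the support of $f$. For large $D$ there is a gap of width $cD$ before the support of $g$ is reached. Let $w$ and $w'$ be the products of the weights on the two sides of the gap. The means of $fw\,gw'$, $fw\,w'$, $w\,gw'$ and $w\,w'$ all factorize up to $O(\epsilon(cD))$, and the claim follows.

For large $K$, the truncated two-point function of the infinite-volume plus state decays exponentially [18]. By the GHS inequality [20], it bounds the truncated two-point function in any box with plus boundary condition. Inequality (7) extends this decay to functions of boundedly many bits.

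After summing over the midpoint, (6) differs from this plus measure by one local weight. So (T) and (L) give (2) with $a=1$, and Appendix A gives (1). The second model is treated in the same way, with $s$ reversed.

Finally, choose a subsequence along which $\theta$ and both measures converge. The interactions have finite range, so the limits are Gibbs states. Equality of the data and the bound (2) pass to the limit. ∎

### E. Proof of Theorem 2

Omit the boundary factors. Take two distant midpoints $z_1,z_2$, and set $\theta=0$. Lemma 3 now applies to all sites, and every $\Phi_k$ preserves the law.

The hidden model is a ferromagnet with free boundary condition. Its random-cluster representation dominates Bernoulli percolation of density $\tanh K$ [21]. So $\langle s_{z_1}s_{z_2}\rangle\ge1/2$ for a fixed large $K$, whatever the distance, once the box is large enough. By (4),

$$\langle Y_{z_1}\rangle=\langle Y_{z_2}\rangle=0,\qquad\gamma:=\langle Y_{z_1}Y_{z_2}\rangle=\tau^2\langle s_{z_1}s_{z_2}\rangle\ge\tau^2/2 .$$

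A monomial that is not visible is uncorrelated with $Y_z$, by one of the symmetries $\Phi_k$. So is $y_{z'}y'_{z''}$ for $z'\ne z''$, by $\Psi_{z'}$. Let $c^1_{ij}$ and $c^2_{ij}$ be the coefficients of $Y_{z_1}$ and $Y_{z_2}$ in $g_{ij}$. An infinitesimal change of the two marked couplings gives $\delta p_i=0$ and

$$\delta p_{ij}=c^1_{ij}(\delta\theta_1+\gamma\,\delta\theta_2)+c^2_{ij}(\gamma\,\delta\theta_1+\delta\theta_2).$$

In the direction $(\delta\theta_1,\delta\theta_2)=(1,-\gamma)/(1-\gamma^2)$ we get $\delta p_{ij}=c^1_{ij}$. If $e$ is the marked bond at $z_2$, it follows that

$$\sum_{i<j}c^1_{ij}\,\frac{\partial J_e}{\partial p_{ij}}=-\frac{\gamma}{1-\gamma^2}.$$

By Lemma 3 the sum has boundedly many terms, all located near $z_1$. Since $|c^1_{ij}|\le1$, one of the derivatives is bounded away from zero. ∎

### F. Proof of Theorem 3

*Lower bound.* Let $n$ be a large constant multiple of $L$. Insert a midpoint in every bond $\{x,x+e_1\}$ with $x_1=0$ and $x\in\Lambda_{n/2}$. The lattice model has at most $CL^d$ spins and at least $cL^{d-1}$ marked bonds.

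The windows of the marked bonds avoid the boundary layer. By Lemma 4 and (D), any window rule gives the same estimates for these bonds in the two models. For each of them,

$$(\hat J-\theta_z)^2+(\hat J+\theta_z)^2\ge2\theta_z^2\ge\tau^2/2 .$$

So the mean-square error is at least $c/L$ in one of the two models.

*Upper bound.* Starting from a corner, cut $V$ into boxes of side $L$, the last ones possibly smaller. For each box, choose any model of $\mathcal M(r,W)$ on $V$ that has the observed data in that box. Output its couplings for the pairs inside the box, and output zero for pairs that straddle two boxes. At most $C|V|/L$ sites lie within distance $r$ of another box. Inequality (B1) of Appendix B then bounds the total squared error by $C|V|/L$. ∎

## V. COMPUTATIONAL HARDNESS

We now let the hidden order encode the solution of a hard problem. The signs of the marked couplings will spell out this solution, while the data can be written down without knowing it.

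### A. Masking a general interaction

Consider a law of the form

$$\nu(s)\propto\prod_\alpha e^{K_\alpha F_\alpha(s)}\prod_{x\in R}(1+\tau\vartheta_xs_x),\tag{8}$$

where $K_\alpha>0$ and each term $F_\alpha$ is a $\pm1$-valued function of at most four bits. Its *energy variables* are $E_\alpha=F_\alpha(s)$ for the terms, and $E_x=s_x\,\mathrm{sign}\,\theta_x$ for the read-outs.

Split each bit into eight shares. Write $F_\alpha=(-1)^P$, where $P$ is a multilinear polynomial over $\mathbb F_2$. Replace each bit by the sum of its shares and expand. This gives $F_\alpha=\prod_{j=1}^mf_j$, where each $f_j=\pm1$ depends on at most one share of each bit. Padding with factors equal to $1$, we take $m=9^4$.

For each term introduce link spins $\zeta_j$ and mask spins $\rho_j$, with $j\in\mathbb Z_m$, and the factors

$$1+t\,\zeta_jf_j\,\rho_j\rho_{j+1}\quad(j\in\mathbb Z_m),\qquad1+t\prod_j\zeta_j,\tag{9}$$

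where $t^{m+1}=\tanh K_\alpha$. We call the last one the *closing factor*. Realize all these factors by Lemma 1, and attach a read-out to each $x\in R$. Crossings and large degrees are now allowed.

**Lemma 5.** *In this Ising model the hidden bits have the law (8). Each datum has the form $\nu(g(E_\alpha,E_\beta))$. Here $\alpha,\beta$ are the terms or read-outs, if any, to which the spins belong. The bounded function $g$ depends neither on the signs of the $\theta_x$ nor on the other terms. For a pair in $\{u_x,y_x\}\times\{u_x',y_x'\}$, a bounded multiple of $\langle y_xy_x'\rangle$ must be added.*

*Proof.* In the noise variables $\xi_j=\zeta_jf_j\rho_j\rho_{j+1}$, the product of the factors (9) is

$$\Big(1+tE_\alpha\prod_j\xi_j\Big)\prod_j(1+t\xi_j).$$

Its sum over $\xi$ is proportional to $e^{K_\alpha E_\alpha}$, which proves the first claim. Given $s$, the following objects are therefore independent:

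- the shares of each bit, which are uniform subject to their product;
- the masks, which are uniform;
- the noise of each term or read-out, whose law depends on $s$ and on the signs of $\theta$ only through its energy variable.

Assign to each spin other than a share the scope of a factor to which it belongs. For $b_j$ choose the corresponding one of the first four factors of (3), and for $y,y'$ choose the gates. A share is its own scope. Each datum is the mean of a fixed function of at most two scopes.

Suppose first that neither scope is that of a closing factor. The two scopes are then functions of masks, noise and some shares. A gate involves four shares, and any other scope at most two shares of each bit. So some share of every bit is missed, unless the scopes are the two gates of one read-out. Any seven shares of a bit are independent uniform signs, whatever the value of the bit. Thus the conditional law of the two scopes depends only on $E_\alpha,E_\beta$.

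Now let one scope be that of the closing factor of $\alpha$. If the other scope is the $j$th factor of $\alpha$, condition on $\rho_j,\rho_{j+1}$ and on all shares and noise. The remaining masks make $(\zeta_i)_{i\neq j}$ uniform subject to $\prod_i\zeta_i=E_\alpha\prod_i\xi_i$. Otherwise the whole vector $\zeta$ is uniform subject to this product. In both cases $\zeta$ can be generated from the other scope, $E_\alpha$, the noise and fresh random signs. The same applies to two closing factors. So the conclusion is unchanged.

Finally, consider the two gates of one read-out. Expand the function in monomials, and write each monomial in terms of noise and shares. As in Lemma 3, the only monomial that occurs and contains all eight shares is $y_xy_x'$. The others are covered by the first case. ∎

### B. Encoding a colouring

An instance of *list colouring* is a graph on $n$ vertices with a list of allowed colours at each vertex. We use the four colours $\{\pm1\}^2$, and assume that there is exactly one proper colouring from the lists. Let $n$ be large and put $\ell=n^5$.

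**Geometry.** Divide a square of $\mathbb Z^2$ into $n\times n$ blocks of side $6n^2\ell$. Each row and each column of blocks is a rectangle. Cover each rectangle four times by folding onto it a torus with sides twice as long. Folding does not increase distances.

On each of these $2n$ tori place a four-state Potts ferromagnet. Its sites carry colours $\kappa_x$, each made of two hidden bits. Its bonds are terms with coefficient $K$, with $F=+1$ if the two colours agree and $F=-1$ otherwise.

The following low-temperature estimate is proved in Appendix C.

**Lemma 6.** *Fix $K$ large. For large $\ell$, the Potts measure on a torus with sides between $2\ell$ and $\ell^2$ equals $\frac14\sum_\kappa\mu^\kappa$, where:*

1. *a permutation $\pi$ of the colours maps $\mu^\kappa$ to $\mu^{\pi\kappa}$;*
2. *$\mu^\kappa(\kappa_x\ne\kappa)\le1/20$ at every site;*
3. *functions $|f|,|g|\le1$ of sets $S,S'$ at distance $D$ satisfy*

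$$|\mathrm{Cov}_{\mu^\kappa}(f,g)|\le C|S||S'|e^{-c\min(D,\ell)}.$$

We call $\kappa$ the *phase* of the torus.

**Constraints.** We want the phases to satisfy the following constraints:

- row $v$ and column $v$ have the same phase;
- the phase of row $v$ differs from each colour outside the list of $v$;
- row $v$ and column $v'$ have different phases whenever $vv'$ is an edge.

Exactly one assignment $\boldsymbol\kappa^*$ of phases satisfies them all. The first two kinds of constraint are placed in block $(v,v)$, and the third in block $(v,v')$.

In each block reserve $5n^2+1$ positions on the diagonal, at distance at least $\ell$ from one another and from the edge of the block. Each possible constraint has $n^2$ positions assigned to it in advance. If the constraint is present, put a *contact* at each of them. This is a term with coefficient $1$ on one site of each torus concerned, lying over that position. It has $F=+1$ exactly when the colours of these sites satisfy the constraint.

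**Read-outs.** At the last position of block $(v,v)$, attach a read-out to the first bit $s_x$ of a site of row $v$. Choose

$$\vartheta_x=-\tau\,\mu^{\kappa_v^*}(s_x).\tag{10}$$

By Lemma 6, $|\vartheta_x|$ does not depend on the colouring and is at least $0.9\,\tau$. Its sign is opposite to the first bit of $\kappa_v^*$.

There are finitely many types of term, and boundedly many terms near each point of the square. We place the spins of Section V A in cells of fixed size. This gives a model of $\mathcal M(r,W)$ with $N\asymp n^{16}$ spins, for which (L) holds. These models form the family $\mathcal F$. The solution enters their parameters only through the signs in (10).

### C. The data do not depend on the solution

Let $w_1,\dots,w_M$ be the weights of the contacts and read-outs in (8). We have $M\le Cn^4$ and $C^{-1}\le w_j\le C$. For an assignment $\boldsymbol\kappa$ of phases, let $\mu^{\boldsymbol\kappa}$ be the product of the measures of Lemma 6. Then

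$$\nu\propto\sum_{\boldsymbol\kappa}\mu^{\boldsymbol\kappa}\prod_jw_j .$$

The covariance bound of Lemma 6 extends to $\mu^{\boldsymbol\kappa}$, by integrating over one torus at a time.

Let $f$ be a bounded function of boundedly many colours. Let $I$ be a set of bounded size that indexes at least the weights within distance $\ell/3$ of its support, and put $w_I=\prod_{j\in I}w_j$. Factoring out the other weights one by one gives

$$\mu^{\boldsymbol\kappa}\Big(f\prod_jw_j\Big)=\mu^{\boldsymbol\kappa}(fw_I)\prod_{j\notin I}\mu^{\boldsymbol\kappa}(w_j)+O(C^Me^{-c\ell}).\tag{11}$$

Since $\ell=n^5\gg M$, the error is $O(e^{-c\ell})$ even after division by $C^{-M}$. In particular the total weight of $\boldsymbol\kappa$ is $\prod_j\mu^{\boldsymbol\kappa}(w_j)$, up to a relative error $O(e^{-c\ell})$.

The colour permutations that preserve a constraint act transitively on its solutions. So, for a contact, $\mu^{\boldsymbol\kappa}(w_j)$ takes the same value for all $\boldsymbol\kappa$ that satisfy its constraint. By Lemma 6 this value is at least $0.9e$. If the constraint is violated, the value is at most $e^{-1}+0.1e$, which is less than half as large.

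Every $\boldsymbol\kappa\ne\boldsymbol\kappa^*$ violates the constraint of at least $n^2$ contacts. The read-outs change a ratio of weights by at most $2^n$, and there are $16^n$ assignments. The wrong assignments thus have total relative weight $O(32^n2^{-n^2})$. With (11), this gives

$$\nu(f)=\frac{\mu^{\boldsymbol\kappa^*}(fw_I)}{\mu^{\boldsymbol\kappa^*}(w_I)}+O(e^{-cn^2}).\tag{12}$$

We draw three consequences.

**Clustering.** Apply (12) to $f$, $g$ and $fg$ with the same set $I$. By Lemma 6 and (T), functions at distance $D$ satisfy

$$|\mathrm{Cov}_\nu(f,g)|\le Ce^{-c\min(D,\ell)}+Ce^{-cn^2}.\tag{13}$$

Since $D\le Cn^8$, the right side is at most $Ce^{-cD^{1/4}}$. By (L) and Appendix A, the family $\mathcal F$ is clustering and well-conditioned with exponent $1/4$.

**The marked pairs.** Apply (12) to the function (4), with $I$ consisting of that read-out alone. The numerator is $\mu^{\boldsymbol\kappa^*}(\vartheta_x+\tau s_x)$, which vanishes by (10). Hence $\langle y_xy_x'\rangle=O(e^{-cn^2})$.

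**The energy variables.** Let $\alpha,\beta$ be within distance $\ell/10$, and let $f=g(E_\alpha,E_\beta)$. We can take $I$ empty or equal to a single $\{j\}$. Each of $\alpha,\beta$ is either a Potts bond or the contact or read-out $j$.

The energy of a Potts bond is invariant under any permutation of the colours of its torus. We use such permutations to bring the phases in (12) to fixed values.

- In a torus that does not meet $w_j$, any permutation is allowed.
- If $j$ is a contact, use a permutation that preserves its constraint, the same one in both tori if there are two. Any solution of the constraint can be sent to a fixed one, and $w_j$ and $E_j$ are unchanged.
- If $j$ is a read-out, multiply all colours of its torus coordinatewise by $\kappa_v^*$. The phase becomes $(+,+)$, the variable $E_x$ becomes $-s_x$, and $w_j$ becomes $1-\tau|\vartheta_x|s_x$.

So the ratio in (12) does not depend on $\boldsymbol\kappa^*$. If $\alpha,\beta$ are farther apart than $\ell/10$, then by (13) their joint law is the product of the marginals up to $O(e^{-cn^2})$. The same conclusion follows.

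By Lemma 5, each datum is therefore within $O(e^{-cn^2})$ of a number that depends only on $n$, on the positions of the spins, and on which constraints are present in the one or two blocks containing them.

### D. Proof of Theorem 4

For each $n$, store these numbers in a table, with $O(n^2)$ binary digits each. Add the parameters of the finitely many networks and the moduli $|\theta_x|$. The table has polynomial size and does not depend on the instance, so it is admissible advice for a P/poly computation.

Given an instance with a unique colouring, the table yields the input of the algorithm in polynomial time. The error $O(e^{-cn^2})$ is below $\exp(-N^{1/9})$ for large $n$, since $N\asymp n^{16}$. By (10), the output gives the first bit of the colour of every vertex.

Appendix D converts a Boolean circuit into an instance of list colouring. Its colourings correspond bijectively to the satisfying assignments, which are read from these first bits. We can therefore find the satisfying assignment of any circuit that has exactly one.

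Valiant and Vazirani [22] give a randomized polynomial-time map on circuits that preserves unsatisfiability. With inverse-polynomial probability, it sends a satisfiable circuit to one with exactly one satisfying assignment. Apply this map, run the procedure above for its polynomial time bound, and check the output. This gives polynomial-size randomized circuits for satisfiability, with one-sided error. Repeating and fixing the random bits [23] yields $\mathrm{NP}\subset\mathrm{P/poly}$. ∎

*Remark.* The same obstructions apply to the recovery of the interaction graph. Add $|\theta|$ to each marked coupling, and join $y$ to $y'$ by a new path of effective coupling $-|\theta|$. The law of the old spins is unchanged, and by (S) the new data are fixed linear functions of the old data. The marked coupling is now either $0$ or $2|\theta|$. This modification is available in Theorem 4, and in Theorem 1 for $d\ge3$.

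## VI. CONCLUSION AND PERSPECTIVES

A localized inverse susceptibility describes the response to small changes of the data within one phase. It does not exclude a second phase, with different couplings, that produces the same data in the observed region. The choice between the two is then made outside that region, however large it is. Even when the whole system is observed, making this choice can be computationally intractable.

Such ambiguities obey an area law. By (B1), they affect at most $O(L^{d-1})$ couplings by a fixed amount in a window of side $L$, and Section IV F attains this order. Local methods can therefore be accurate for most couplings at every temperature, but they cannot be guaranteed to find a given one.

Our models have large unit cells, fields and couplings of both signs. They do not decide the conjecture of Ref. [1] on the decay of the inverse susceptibility of the uniform ferromagnet, nor the behaviour of typical disordered samples. We also leave open whether Theorem 4 holds for nearest-neighbour models, and whether Theorem 1 has a finite-range analogue when correlations of a higher fixed order are given.

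## Appendix A: Clustering implies a localized response

Assume (2) for a family in $\mathcal M(r,W)$. For $|A|\in\{1,2\}$ put $O_A=\prod_{i\in A}(\sigma_i-p_i)$, with the $p_i$ frozen at their values in the model. Write the log-weight as $\sum_Ax_AO_A$ plus a constant. Then

$$J_{kl}=x_{kl},\qquad h_k=x_k-\sum_lx_{kl}p_l.\tag{A1}$$

Changing $p_{ij}$ alone changes only the mean of $O_{ij}$. Hence $\partial x_B/\partial p_{ij}=(\chi^{-1})_{B,ij}$, where $\chi_{AB}=\mathrm{Cov}(O_A,O_B)$.

*Decay of $\chi$.* Let $D=D(A,B)$ be the Hausdorff distance. We may assume that some $i\in A$ is at distance $D$ from $B$.

If $A$ has diameter at most $D/2$, then $\mathrm{dist}(A,B)\ge D/2$. Otherwise $A=\{i,j\}$, and $i$ is at distance more than $D/2$ from $\{j\}\cup B$. In that case $\langle O_AO_B\rangle$ and $\langle O_A\rangle$ are both covariances of $\sigma_i$ with distant functions.

In both cases $|\chi_{AB}|\le Ce^{-cD^a}$. A ball of radius $D$ contains at most $C(1+D)^{2d}$ indices, so the operator norm of $\chi$ is bounded.

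*Lower bound on $\chi$.* Let $f=f_1+f_2=\sum_Ax_AO_A$, where $f_k$ collects the terms with $|A|=k$. Lay down a randomly shifted grid of cubes of side $4dr$, separated by corridors of width $r$. Any two sites both lie in cubes with probability at least $1/2$.

Condition on the spins in the corridors. The cubes become independent, and in each cube every configuration has probability at least $c$. Recentre the spins at their conditional means. Then $f$ is a constant plus uncorrelated pieces: a quadratic polynomial for each cube, and a bilinear form for each pair of cubes. The coefficients of the quadratic monomials are still the $x_{ij}$.

By comparison with the uniform measure on one or two cubes, each piece has variance at least $c$ times the sum of its $x_{ij}^2$. Averaging over the grid gives $\mathrm{Var}f\ge c\sum x_{ij}^2$. Applied to the linear function $f_1$, the same argument gives $\mathrm{Var}f_1\ge c\sum x_i^2$. Moreover,

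$$\mathrm{Var}f_1\le2\,\mathrm{Var}f+2\|\chi\|\sum x_{ij}^2\le C\,\mathrm{Var}f .$$

So the spectrum of $\chi$ is bounded below by some $c_0>0$.

*Decay of $\chi^{-1}$.* We use the Combes–Thomas argument [24]. Let $T$ be diagonal, with entries $\exp(\epsilon D(B,\{i,j\})^a)$. Since $D^a$ is a metric,

$$\|T\chi T^{-1}-\chi\|\le\sup_A\sum_B|\chi_{AB}|\big(e^{\epsilon D(A,B)^a}-1\big)\le c_0/2$$

for small $\epsilon$. Hence $\|T\chi^{-1}T^{-1}\|\le2/c_0$, and

$$|(\chi^{-1})_{B,ij}|\le\frac2{c_0}\,e^{-\epsilon D(B,\{i,j\})^a}.$$

As $D(B,\{i,j\})\ge\max_{k\in B}d_{ij}(k)$, this bound and (A1) give (1).

## Appendix B: An area law

Let $\mu,\mu'$ be the Gibbs measures of two models of $\mathcal M(r,W)$ on a finite set $V$. Suppose that their data differ by at most $\delta$ on $\Lambda\subset V$. Let $\partial\Lambda$ be the set of sites of $\Lambda$ within distance $r$ of $V\setminus\Lambda$. Then

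$$\sum_{\{i,j\}\subset\Lambda}(J_{ij}-J'_{ij})^2\le C\big(|\partial\Lambda|+\delta|\Lambda|\big).\tag{B1}$$

The logarithm of the marginal $\mu_\Lambda$ is the sum of the terms of the log-weight inside $\Lambda$, a constant, and a function bounded by $C|\partial\Lambda|$. The same holds for $\mu'_\Lambda$. With $H$ denoting relative entropy,

$$H(\mu_\Lambda|\mu'_\Lambda)+H(\mu'_\Lambda|\mu_\Lambda)=(\mu-\mu')\big(\log\mu_\Lambda-\log\mu'_\Lambda\big)\le C\big(|\partial\Lambda|+\delta|\Lambda|\big).$$

Divide the pairs in $\Lambda\setminus\partial\Lambda$ with $|i-j|\le r$ into boundedly many classes, so that pairs in one class are more than $r$ apart. Fix a class and condition on all other spins of $\Lambda$. Under either measure the pairs become independent two-spin models with bounded parameters.

For such a model $4J=\log(P_{++}P_{--}/P_{+-}P_{-+})$. By Pinsker's inequality, each pair contributes at least $c(J_{ij}-J'_{ij})^2$ to the conditional relative entropy. The chain rule bounds the sum of these contributions by $H(\mu_\Lambda|\mu'_\Lambda)$. The pairs that meet $\partial\Lambda$ add at most $C|\partial\Lambda|$, which proves (B1).

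## Appendix C: Proof of Lemma 6

We use standard properties of the random-cluster representation [21]. The bond variables are positively associated. Given all other bonds, each bond is closed with probability at most $\epsilon=4e^{-2K}$. The Potts measure is obtained by colouring the open clusters independently and uniformly.

Let $G$ be the event that every connected set of dual edges of closed bonds has fewer than $\ell$ edges. Counting connected sets gives $\mathbb P(G^c)\le C\ell^4(C\epsilon)^\ell\le Ce^{-c\ell}$. On $G$ all dual circuits bound discs. Exactly one open cluster is not enclosed by such a circuit, and it winds around the torus. Call it the main cluster. Outside $G$, designate a main cluster by any fixed rule.

Define $\mu^\kappa$ by giving colour $\kappa$ to the main cluster, and independent uniform colours to the others. The mixture formula and statement 1 are immediate.

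On $G$, a site outside the main cluster is enclosed by a dual circuit, whose length is at least the radius of its cluster. Summing over circuits proves statement 2 for large $K$. It also shows that, for $D\le\ell$, a given site lies in a cluster of radius at least $D/4$ other than the main one with probability at most $Ce^{-cD}$.

For statement 3 we may assume that $D\le\ell$ and that $D$ is large. Define $\hat f$ as the mean of $f$ under the following local rule: a site of $S$ gets colour $\kappa$ if its cluster reaches distance $D/4$ from it, and the other clusters are coloured uniformly. Then $\hat f$ depends only on the bonds within distance $D/4+1$ of $S$. Define $\hat g$ in the same way.

Except with probability $C(|S|+|S'|)e^{-cD}$, the conditional means of $f$, $g$ and $fg$ given the bonds are $\hat f$, $\hat g$ and $\hat f\hat g$.

Consider two bonds at distance at least $D/3$. Their covariance is at most the difference between the wired and free probabilities that the first bond is open, in the box of radius $D/4$ around it. The two measures can be coupled to agree inside the outermost open circuit of the free configuration around that bond. Such a circuit is absent only if a dual path runs from the bond to the boundary of the box, which has probability at most $Ce^{-cD}$. Inequality (7) now gives

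$$|\mathrm{Cov}(\hat f,\hat g)|\le C|S||S'|D^4e^{-cD},$$

and statement 3 follows.

## Appendix D: From circuits to list colourings

Number the colours $1,\dots,4$. Represent each wire of a circuit of NAND gates by a vertex with a two-colour list, one colour meaning true. For the inputs use the list $\{(+,+),(-,-)\}$, so that the first bit gives the truth value.

A triangle with lists $\{1,2\},\{1,3\},\{2,3\}$ has exactly two colourings, and any one of its vertices determines the others. An edge between two vertices with the same two-colour list exchanges the colours. By chaining these gadgets and their colour permutations, we can copy a wire onto any two-colour list, with either colour meaning true. All new colours are determined by the wire.

For each gate add a vertex with the full list, colour $i$ standing for row $i$ of the truth table. For each row $i$ and each of the three wires of the gate, make a copy of the wire that has colour $i$ exactly when the wire disagrees with that row. Join these twelve copies to the gate vertex.

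The gate vertex can then take colour $i$ if and only if the three wires match row $i$. Finally, restrict the list of the output wire to the value true. The colourings are in bijection with the satisfying assignments. Isolated vertices with one-colour lists can be added to make $n$ as large as required.
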